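\documentclass{amsproc}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\Z}{\mathbb{Z}}

\title[The Cost of Optimal Rest]{The Cost of Optimal Rest in Asynchronous Round-Robin Tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{sports scheduling, round-robin tournament, rest difference, one-factorization}

\begin{document}

\begin{abstract}
We consider asynchronous round-robin schedules for an even number $n\geq 6$ of teams that have optimal guaranteed rest time and optimal games-played difference index. Suksompong showed that such a schedule contains a game in which the opponents' rests differ by at least $2$. We determine the order of magnitude of the number of such games: if no difference may exceed $D$, where $2\leq D<n/2$, then the minimum number is $\Theta(n^2/D)$. The main step is to show that for large $n$, the average rest difference exceeds $1$ by an absolute constant. For mirrored double round-robin schedules that are optimal in the same two measures, the average is at least $4/3-o(1)$. Without the requirement on rest time, the games-played and rest difference indices can both be $1$ exactly when $4$ divides $n$, even in a mirrored schedule. For this we construct sequentially uniform one-factorizations of type $(4,\dots,4)$ for all such $n$.
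\end{abstract}

\maketitle

\section{Introduction}

A round-robin tournament is asynchronous if its games are played one at a time, as happens when there is a single venue. The order of the games then decides how long each team rests. Organizers would like the rests to be long, and they would also like two opponents to come to their game about equally rested. The first goal has been studied in graph theory under the name of matching sequencibility \cite{Alspach08,BKMS12}. The second has been studied mostly for leagues in which each round is spread over a few days \cite{AtanCa18,CavdarogluAt20,TuffahaCaAt23}.

Suksompong \cite{Suksompong16} considered both goals together with a third, that all teams should have played about the same number of games at all times. The corresponding measures are the guaranteed rest time, the rest difference index, and the games-played difference index. When the number $n$ of teams is odd, he constructed a schedule that is optimal in all three. When $n\geq 6$ is even, he proved that no such schedule exists. Specifically, call a schedule \emph{steady} if its guaranteed rest time and games-played difference index are both optimal, and call a game \emph{uneven} if the rests of its two teams differ by at least $2$. His result \cite[Theorem 3.1]{Suksompong16} is that every steady schedule has an uneven game.

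In this paper, we ask how close a steady schedule can come to avoiding uneven games. The proof in \cite{Suksompong16} involves only a few games at the beginning of each of four rounds. It leaves room for a schedule in which a few games per round have rest difference $2$ and all others have rest difference $1$. Such a schedule would be a large improvement on the classical circle design, in which almost every game has rest difference $2$.

We show that this improvement is impossible. For large even $n$, every steady schedule has average rest difference at least $1+c$, where $c>0$ is a small absolute constant. Uneven games can therefore be made rare only by making some of them very uneven. We give a construction that matches this trade-off up to a constant factor over its whole range: if rest differences are at most $D$, where $2\leq D<n/2$, then the least number of uneven games in a steady schedule is $\Theta(n^2/D)$. For steady mirrored schedules, in which the same order of games is played twice, a different argument shows that the average rest difference is at least $4/3-o(1)$. That argument uses a theorem of Pach, Rubin, and Tardos \cite{PachRuTa16} on touching curves.

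These lower bounds depend on the requirement of optimal rest. Without it, we show that for even $n\geq4$ the two difference indices can both be $1$ if and only if $4$ divides $n$. The relevant designs were introduced by Dinitz, Dukes, and Stinson \cite{DinitzDuSt05}, who call a one-factorization of $K_n$ \emph{sequentially uniform of type $(4,\dots,4)$} if its factors can be ordered cyclically so that any two consecutive factors form a union of $4$-cycles. Besides giving small examples, they constructed such factorizations for $n=2^tm$ with $m$ odd and $t\geq 2+\lceil\log_2m\rceil$. We construct them for every multiple of $4$.

Table \ref{table:summary} collects our bounds for steady schedules.

\begin{table}[ht]
\centering
\begin{tabular}{|p{48mm}|p{30mm}|p{32mm}|}
\hline
 & Any steady schedule & Attainable \\ \hline
Average rest difference & $\geq 1+2\cdot10^{-6}$ for large $n$ & $2-4/n$ (circle design) \\ \hline
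Average rest difference, mirrored tournament & $\geq 4/3-o(1)$ & $2-4/n$ (circle design) \\ \hline
Uneven games, rest difference index at most $D$, $2\leq D<n/2$ & $\Omega(n^2/D)$ & $\leq 5n^2/(2D)$ \\ \hline
Uneven games, any index, $n\equiv2\pmod 4$ & $\geq n-2$ & $n-2$ \\ \hline
\end{tabular}
\vspace{3mm}
\caption{Bounds for steady schedules with an even number $n\geq6$ of teams.}
\label{table:summary}
\end{table}

\section{Preliminaries}
\label{sec:prelim}

Throughout the paper, the number of teams is $n=2k\geq4$. A \emph{schedule} is an ordering of the $\binom n2$ pairs of teams, which we call games. We split it into $r=n-1$ \emph{rounds} of $k$ consecutive games, and we refer to the positions $1,\dots,k$ within a round as \emph{slots}.

The \emph{rest} of a team before a game is the number of games played since its previous game, or since the start of the tournament if there is no previous game. The \emph{rest difference} of a game is the absolute difference between the rests of its two teams. We recall the measures of \cite{Suksompong16}.

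\begin{definition}
The \emph{guaranteed rest time} of a schedule is the shortest rest that any team has between two of its games. The \emph{games-played difference index} is the largest difference, at any moment, between the numbers of games that two teams have played. The \emph{rest difference index} is the largest rest difference of a game.
\end{definition}

The optimal values of the first two measures are $k-2$ and $1$, and the circle design attains both \cite[Propositions 3.1 and 3.2]{Suksompong16}.

\begin{definition}
A schedule is \emph{steady} if it has guaranteed rest time $k-2$ and games-played difference index $1$. A game is \emph{uneven} if its rest difference is at least $2$.
\end{definition}

After $t$ rounds, the teams have played $t$ games on average. Hence the games-played difference index is $1$ if and only if every team plays exactly once in every round. In that case, let $s_a(t)$ be the slot of team $a$ in round $t$. The rest of $a$ before round $t+1$ is $k-1+s_a(t+1)-s_a(t)$. So a game between $a$ and $b$ in round $t+1$ has rest difference $|s_a(t)-s_b(t)|$, which lies between $1$ and $k-1$, and the schedule is steady if and only if
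\begin{equation}
\label{eq:steady}
s_a(t+1)\geq s_a(t)-1\qquad\text{for all $a$ and $t$.}
\end{equation}

The games of the first round have rest difference $0$, and we leave them out when we speak of the \emph{average rest difference}. The average is then at least $1$, with equality exactly when no game is uneven. In each later round of the circle design, two games have rest difference $1$ and the others have rest difference $2$, so its average is $2-4/n$.

We now introduce terminology for the way teams move between slots. Let $A_y(t)$ be the set of the $2y$ teams in slots $1,\dots,y$ of round $t$, and call the passage from round $t$ to round $t+1$ \emph{step $t$}.

\begin{definition}
For $0\leq y\leq k$, \emph{cut $y$} is \emph{open} in step $t$ if $A_y(t+1)\neq A_y(t)$, and \emph{closed} otherwise. Slot $y$ is \emph{busy} in a step if cuts $y-1$ and $y$ are both open.
\end{definition}

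Note that cuts $0$ and $k$ are always closed.

\begin{lemma}
\label{lem:cuts}
The following hold in every step $t$ of a steady schedule.
\begin{enumerate}
\item[(a)] If cut $y$ is open, exactly one team enters $A_y$ and exactly one leaves it.
\item[(b)] No two consecutive cuts are closed.
\item[(c)] If $o_t$ cuts are open and $\beta_t$ slots are busy, then the rest differences in round $t+1$ sum to at least $2o_t=k+\beta_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:steady}, a team that enters $A_y$ moves from slot $y+1$ to slot $y$. Two such teams would play each other in both rounds, which proves (a). If cuts $y-1$ and $y$ were closed, the game in slot $y$ would be repeated, which proves (b).

For (c), say that a game of round $t+1$ \emph{spans} cut $y$ if exactly one of its teams belongs to $A_y(t)$. The rest difference of a game is the number of cuts that it spans. Since $|A_y(t)|$ is even, every cut is spanned by an even number of games. By (a), an open cut is spanned by the game of the entering team, and hence by at least two games. Finally, counting the open cuts next to each slot and using (b) gives $2o_t=k+\beta_t$.
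\end{proof}

\section{Optimal rest time}
\label{sec:steady}

This section determines, up to a constant factor, how many uneven games a steady schedule must have. We first record what can be obtained by looking at a few consecutive rounds, in the spirit of \cite[Theorem 3.1]{Suksompong16}.

\begin{proposition}
\label{prop:linear}
Let $n\geq6$ be even. Every steady schedule has at least $\lfloor (n-2)/3\rfloor$ uneven games, and at least $n-2$ if $n\equiv2\pmod4$.
\end{proposition}

\begin{proof}
Suppose that round $t+1$ has no uneven game. By Lemma \ref{lem:cuts}, no slot is busy in step $t$, so the closed cuts are exactly the even ones. Since cut $k$ is closed, this is impossible for odd $k$. For even $k$ it cannot happen in three consecutive steps, since the four teams in slots $1$ and $2$ would then play among themselves for four rounds.
\end{proof}

Our main lower bound is quadratic in $n$.

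\begin{theorem}
\label{thm:average}
Let $n$ be even and sufficiently large. In every steady schedule, the rest differences sum to at least $k(n-2)+10^{-6}n^2$. In particular, the average rest difference is at least $1+2\cdot10^{-6}$.
\end{theorem}

Fix a steady schedule. Let $\delta_y$ be the number of steps in which slot $y$ is busy, and let $B=\sum_y\delta_y$. By Lemma \ref{lem:cuts}(c), we need to show that $B\geq10^{-6}n^2$.

The idea is to view the first $x$ slots as a queue. If busy slots are rare, only about one new team joins the queue every two rounds. This is barely enough to supply the teams in it with new opponents. As a result, the newest team must play roughly the oldest, the second newest roughly the second oldest, and so on. We show that the queue cannot keep moving in this way when every other cut is closed.

\begin{lemma}
\label{lem:key}
Let $x$ be an integer with $1000\leq x\leq n/105$. If $B<xn/2000$, then $\delta_{x+1}+\delta_{x+2}>x/15-6$.
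\end{lemma}

\begin{proof}
Put $\sigma=\delta_{x+1}+\delta_{x+2}$, and suppose to the contrary that $\sigma\leq x/15-6$. Define
\[
e=\lfloor\sigma/2\rfloor+3,\qquad L=4x+2e,\qquad H=2x+e-1,\qquad \tau=r-L.
\]
Then $e\leq x/30$ and $\tau\geq n/2$, and we have
\begin{equation}
\label{eq:sizes}
\begin{gathered}
L\leq4.07x,\qquad L+2e\leq4.14x,\qquad H+1\leq2.04x,\\
\tau\geq100x,\qquad B\leq x\tau/1000.
\end{gathered}
\end{equation}
We divide the proof into three parts.

\medskip\noindent
\emph{Visits and ages.} A \emph{visit} consists of a team and a maximal interval of rounds during which the team belongs to $A_{x+1}$, provided that it belongs to $A_x$ in at least one of these rounds. The visit \emph{arrives} in the first such round. If a visit arrives in round $t+1\geq2$, its team enters $A_x$ in step $t$. So at most one visit arrives in each round after the first.

Consider the $h$ steps from round $t$ to round $t+h$, and let $F_y$ be the number of them in which cut $y$ is open. By the definition of a busy slot,
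\begin{equation}
\label{eq:flux}
F_{y-1}+F_y\leq h+\delta_y.
\end{equation}
The number of arrivals in rounds $t+1,\dots,t+h$ is at most $F_x$. It is also at most $F_{x+1}+2$, since each of these visits either begins with an entry into $A_{x+1}$ in one of the $h$ steps or has its team in slot $x+1$ in round $t$. Averaging the two bounds and using \eqref{eq:flux}, we find that
\begin{equation}
\label{eq:arrivals}
\text{at most }\ \frac{h+\delta_{x+1}}2+1\ \text{ visits arrive in rounds }t+1,\dots,t+h.
\end{equation}

Suppose that a visit occupies rounds $t,\dots,t+h$. Its team and its $h+1$ opponents are distinct, and each of them belongs to $A_{x+1}\subseteq A_{x+2}$ in one of these rounds. Therefore
\[
h+2\leq 2(x+1)+F_{x+1}\qquad\text{and}\qquad h+2\leq2(x+2)+F_{x+2}.
\]
Adding these and using \eqref{eq:flux} gives
\begin{equation}
\label{eq:length}
h\leq4x+2+\delta_{x+2}.
\end{equation}
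In particular, every visit occupies at most $L$ rounds.

Number the visits that arrive after the first round $1,\dots,V$ in order of arrival. By \eqref{eq:arrivals}, $V\leq r/2+e$. If $t>L$, every team in $A_x(t)$ is on a numbered visit. Define its \emph{age} in round $t$ to be the number of visits with a larger number that have arrived by round $t$. By \eqref{eq:arrivals} and \eqref{eq:length}, the age is at most $2x+2+\sigma/2$. Hence the ages of the teams in $A_x(t)$ are $2x$ distinct elements of $\{0,1,\dots,H\}$, and exactly $e$ elements of this set are missed.

For $1\leq y\leq x$ and $L<t\leq r$, let
\[
S_y(t)=u+v-H,
\]
where $u$ and $v$ are the ages of the two teams in slot $y$ of round $t$. We write $\sum S^2$ and $\sum|S|$ for sums over these $x\tau$ games.

\medskip\noindent
\emph{An upper bound on $\sum S^2$.} We use the identity
\[
(u+v-H)^2=\bigl(H^2-(u-v)^2\bigr)-2u(H-u)-2v(H-v).
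\]
In each game, $|u-v|$ is the difference between the numbers of the two visits. No pair of visits occurs in two games, and at most $V$ pairs have any given difference. So the terms $H^2-(u-v)^2$ sum to at most
\[
V\sum_{z=1}^H(H^2-z^2)\leq\frac23VH^3\leq\frac{(r+2e)H^3}3.
\]
In each round, the sum of $u(H-u)$ over the $2x$ ages is at least
\[
\sum_{u=0}^Hu(H-u)-\frac{eH^2}4=\frac{H^3-H}6-\frac{eH^2}4.
\]
Combining these estimates with \eqref{eq:sizes}, we obtain
\begin{equation}
\label{eq:upper}
\begin{split}
\sum S^2&\leq\frac{(L+2e)H^3}3+\tau\left(\frac H3+\frac{eH^2}2\right)\\
&\leq 11.8x^4+0.07x^3\tau<0.19x^3\tau.
\end{split}
\end{equation}

\medskip\noindent
\emph{A lower bound on $\sum S^2$.} For $0\leq y\leq x$, let $M_y(t)=S_1(t)+\dots+S_y(t)$. This is the total age of the teams in $A_y(t)$ minus $yH$, so $|M_y(t)|\leq yH$. For $L<t<r$, let $\varepsilon_t\in\{0,1\}$ be the number of arrivals in round $t+1$, and put
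\[
\Phi_y(t)=2y\varepsilon_t+M_y(t)-M_y(t+1).
\]
The age of a team that stays in $A_y$ during step $t$ increases by $\varepsilon_t$. Hence $\Phi_y(t)=0$ if cut $y$ is closed. If cut $y$ is open, then by Lemma \ref{lem:cuts}(a), $\Phi_y(t)$ equals $\varepsilon_t$ plus the age of the leaving team in round $t$ minus the age of the entering team in round $t+1$. In both cases $\Phi_y(t)\leq H+1$.

If slot $y$ is not busy in step $t$, one of $\Phi_{y-1}(t)$ and $\Phi_y(t)$ is zero, so
\[
\Phi_{y-1}(t)+\Phi_y(t)\leq|\Phi_y(t)-\Phi_{y-1}(t)|\leq2+|S_y(t)|+|S_y(t+1)|.
\]
If it is busy, the left-hand side is at most $2(H+1)$. Summing, we get
\begin{equation}
\label{eq:phi}
\sum_{y=1}^x\sum_{t=L+1}^{r-1}\bigl(\Phi_{y-1}(t)+\Phi_y(t)\bigr)\leq2x\tau+2\sum|S|+2(H+1)B.
\end{equation}

Let $R=\sum_{t=L+1}^{r-1}\varepsilon_t$. The sum of $\Phi_y(t)$ over $t$ telescopes to
\[
2yR+M_y(L+1)-M_y(r)\geq2y(R-H),
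\]
so the left-hand side of \eqref{eq:phi} is at least $2x^2(R-H)$.

Each of the $2x\tau$ appearances of a team in our games belongs to a visit that contains round $L+1$ or arrives later. There are at most $2x+2+R$ such visits, and each occupies at most $L$ rounds. Thus $R\geq2x\tau/L-2x-2$. Now \eqref{eq:phi} and \eqref{eq:sizes} give
\begin{align*}
\frac{\sum|S|}{x^2\tau}&\geq\frac{2x}L-\frac{2x+2+H}\tau-\frac1x-\frac{(H+1)B}{x^2\tau}\\
&\geq0.491-0.041-0.001-0.003>0.44.
\end{align*}
By the Cauchy--Schwarz inequality, $\sum S^2\geq(0.44x^2\tau)^2/(x\tau)>0.19x^3\tau$. This contradicts \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:average}]
Suppose that $B<10^{-6}n^2$. For large $n$, Lemma \ref{lem:key} applies to every integer $x$ between $n/500$ and $n/105$. Summing over these $x$ gives
\[
2B\geq\sum_x\left(\frac x{15}-6\right)=\frac1{30}\left(\frac1{105^2}-\frac1{500^2}\right)n^2-O(n).
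\]
The coefficient of $n^2$ is greater than $2.8\cdot10^{-6}$, so this is a contradiction for large $n$.
\end{proof}

Theorem \ref{thm:average} bounds the total of the rest differences, but it does not say how the total must be shared among the games. We next show that the organizers have a wide choice in this respect. It is enough to reorder the games within the rounds of the circle design.

\begin{proposition}
\label{prop:construction}
Let $n=2k\geq6$. For every integer $D\geq2$, there is a steady schedule with rest difference index at most $D$ and at most $2\lceil(k-2)/D\rceil+1$ uneven games in each round. There is also a steady schedule with exactly one uneven game in each round after the first.
\end{proposition}

\begin{proof}
Let the teams be $\Z_r\cup\{\infty\}$. In round $t$, give team $\infty$ the label $0$, and give team $a\in\Z_r$ the label $|z|$, where $z\equiv2a-t\pmod r$ and $|z|\leq k-1$. Teams with equal labels play each other. Thus $a$ plays $b$ when $t\equiv a+b$ and plays $\infty$ when $t\equiv2a$, so every pair meets once.

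Let $\Gamma_t$ be the graph whose vertices are the games of round $t$, in which each game of round $t+1$ is an edge joining the previous games of its two teams. (To define $\Gamma_r$, read the round numbers modulo $r$.) In each step, $z$ decreases by $1$ modulo $r$. So the edge with label $j$ joins the vertices with labels $j-1$ and $j+1$, except that edge $0$ joins $0$ and $1$, and edge $k-1$ joins $k-2$ and $k-1$. Hence $\Gamma_t$ is the cycle with vertices $0,2,4,\dots,5,3,1$ in this order. Two of its edges share a vertex exactly when their labels are adjacent on this same cycle. In other words, $\Gamma_{t+1}$ is the line graph of $\Gamma_t$.

Fix a set $W$ of integers. We order the rounds so that the following holds for each $t$. When the games of round $t$ are named by their slots, $\Gamma_t$ consists of two increasing paths from $1$ to $k$, that is, it is a pyramidal tour. The interior of one path, which we call \emph{sparse}, consists of the slots $y\in\{2,\dots,k-1\}$ with $y+t\in W$. The other path is \emph{dense}. Since $\Gamma_1$ is a cycle, the first round can be ordered in this way.

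Suppose that round $t$ has been ordered. In round $t+1$, give the edge $\{i,j\}$ of $\Gamma_t$ the slot $j-1$ whenever $i<j<k$. Give the two edges at $k$ the slots $k-1$ and $k$, with the edge of the sparse path in slot $k-1$ if and only if $k+t\in W$. Each slot is used once, and \eqref{eq:steady} holds.

The edges along each of the two paths receive increasing slots. In the line graph, the two first edges are adjacent and one of them has slot $1$. Likewise, the two last edges are adjacent and one of them has slot $k$. So $\Gamma_{t+1}$ consists of two increasing paths from $1$ to $k$. Their interiors are the edges of the old sparse path and those of the old dense path, apart from the edges in slots $1$ and $k$. A slot $y\in\{2,\dots,k-1\}$ holds an edge of the old sparse path exactly when $y+1+t\in W$. This is the required property for round $t+1$, and we obtain a steady schedule.

The rest difference of the edge $\{i,j\}$ is $|i-j|$. Take $W$ to be the set of multiples of $D$. The sparse path then has $q\leq\lceil(k-2)/D\rceil$ interior vertices, and each of its $q+1$ edges has rest difference at most $D$. The dense path has $q$ edges with rest difference $2$, and its other edges have rest difference $1$. This proves the first statement. For the second, take $W=\varnothing$, so that the only uneven game is the edge $\{1,k\}$. See Figure \ref{fig:ten} for an example.
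\end{proof}

\begin{figure}[ht]
\centering
\begin{tabular}{ccccc}
5 & 4 & 3 & 2 & 1 \\
$\infty$ & 6 & 7 & 8 & 0
\end{tabular}
\hspace{6mm}
\begin{tabular}{ccccc}
5 & 4 & 3 & 2 & 1 \\
6 & 7 & 8 & 0 & $\infty$
\end{tabular}
\hspace{6mm}
\begin{tabular}{ccccc}
5 & 4 & 3 & 2 & 6 \\
7 & 8 & 0 & 1 & $\infty$
\end{tabular}
\caption{Rounds $1$ to $3$ in Proposition \ref{prop:construction} for $n=10$ and $W=\varnothing$. Each column is a game. Only the last games of rounds $2$ and $3$ are uneven.}
\label{fig:ten}
\end{figure}

Putting the bounds together gives the trade-off announced in the introduction.

\begin{theorem}
\label{thm:tradeoff}
There is a constant $c>0$ with the following property. Let $n=2k\geq6$, and let $D$ be an integer with $2\leq D\leq k-1$. The least number $U(n,D)$ of uneven games in a steady schedule with rest difference index at most $D$ satisfies
\[
\frac{cn^2}D\leq U(n,D)\leq\frac{5n^2}{2D}.
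\]
Moreover, $U(n,k-1)=n-2$ if $n\equiv2\pmod4$.
\end{theorem}

\begin{proof}
If such a schedule has $U$ uneven games, its rest differences sum to at most $k(n-2)+(D-1)U$. For large $n$, Theorem \ref{thm:average} gives $U\geq10^{-6}n^2/D$. For the finitely many other values of $n$, Proposition \ref{prop:linear} gives $U\geq1$, and we decrease $c$ as needed. By Proposition \ref{prop:construction},
\[
U(n,D)\leq n\left(\frac{2k}D+3\right)\leq\frac{5kn}D=\frac{5n^2}{2D}.
\]
The last statement follows from Propositions \ref{prop:linear} and \ref{prop:construction}.
\end{proof}

\section{Mirrored tournaments}
\label{sec:mirrored}

Double round-robin tournaments are often played by going through the same schedule twice. We call the resulting sequence of $2r$ rounds a \emph{mirrored schedule}, and we apply the definitions of Section \ref{sec:prelim} to the whole sequence. The circle design remains steady when it is mirrored, and its average rest difference is still $2-4/n$. Lemma \ref{lem:cuts} also remains valid, because no game occurs in two consecutive rounds.

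For this format we obtain a much larger constant than in Theorem \ref{thm:average}. We need the following result. Two curves \emph{touch} if they have exactly one common point and do not cross there.

\begin{theorem}[Pach, Rubin, and Tardos {\cite[Corollary 4]{PachRuTa16}}]
\label{thm:prt}
Consider the graphs of $n$ continuous functions on $\mathbb R$, no three passing through one point and no two sharing infinitely many points. If $qn$ pairs of the graphs touch, where $q$ exceeds an absolute constant, then the graphs have $\Omega\bigl(qn\sqrt{\log q/\log\log q}\bigr)$ intersection points.
\end{theorem}

In particular, if there are $O(n^2)$ intersection points, then only $o(n^2)$ pairs touch.

\begin{theorem}
\label{thm:mirrored}
Every steady mirrored schedule for an even number $n$ of teams has average rest difference at least $4/3-o(1)$ as $n\to\infty$. If its rest difference index is $2$, then at least a fraction $1/3-o(1)$ of its games are uneven.
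\end{theorem}

\begin{proof}
We consider steps $1,\dots,r$, recalling that round $r+1$ is the same as round $1$. A team \emph{advances} in a step if its slot increases. An \emph{inversion} in step $t$ is a pair of teams $a,b$ with $s_a(t)<s_b(t)$ and $s_a(t+1)>s_b(t+1)$.

We first show that step $t$ has at most $3o_t-k$ inversions. For an inversion as above, put $i=s_a(t)$ and $j=s_a(t+1)$. By \eqref{eq:steady},
\[
i\leq s_b(t)-1\leq s_b(t+1)\leq j-1.
\]
So $a$ advances, and by Lemma \ref{lem:cuts}(a) it is the only team that leaves any of $A_i,\dots,A_{j-1}$. It follows that $b$ does not advance. Slots $i,\dots,j-1$ of round $t+1$ contain $2(j-i)$ teams. One of the teams in slot $i$ comes from $A_i(t)$ and so cannot be $b$. Thus $a$ is in at most $2(j-i)-1$ inversions.

The sum of $j-i$ over the advancing teams is $o_t$. There are $k+1-o_t$ closed cuts, including cuts $0$ and $k$, and no two of them are consecutive. So the open cuts form $k-o_t$ maximal runs, each of which has its own advancing team. The number of inversions is therefore at most $2o_t-(k-o_t)=3o_t-k$, as claimed.

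Next, we show that almost every pair of teams forms an inversion in some step. Represent team $a$ by the polygonal curve through the points $(t,s_a(t))$ for $1\leq t\leq r$. Extend these curves to graphs of functions on $\mathbb R$ without creating further intersections. Two curves meet only at their game and once for each inversion that they form in steps $1,\dots,r-1$. Hence there are $O(n^2)$ intersection points. No three curves pass through one point, since a game has two teams and every inversion has exactly one advancing team.

Suppose that $a$ and $b$ form no inversion in steps $1,\dots,r$. The $r-1$ rounds in which they do not meet are cyclically consecutive, so $s_a-s_b$ has the same sign in all of them. Unless they play each other in round $1$ or round $r$, their curves touch. By Theorem \ref{thm:prt}, there are only $o(n^2)$ such pairs. Consequently
\[
\sum_{t=1}^r(3o_t-k)\geq\binom n2-o(n^2)=kr-o(n^2).
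\]
By Lemma \ref{lem:cuts}(c), the rest differences in rounds $2,\dots,r+1$ sum to at least $\frac43kr-o(n^2)$. Rounds $r+2,\dots,2r$ repeat steps $1,\dots,r-1$, and $2o_r\leq n$, so the same estimate holds for them. The first statement follows. If the rest difference index is $2$, the average rest difference is $1$ plus the fraction of uneven games after the first round, which gives the second.
\end{proof}

\section{Unrestricted rest time}
\label{sec:free}

We now drop the requirement on the guaranteed rest time and ask when the two difference indices can both equal $1$. The answer is the same for ordinary and mirrored schedules. In particular, Theorems \ref{thm:average} and \ref{thm:mirrored} fail without their assumption on rest.

Call two disjoint perfect matchings on the set of teams \emph{compatible} if their union consists of $4$-cycles. If we regard a matching as the involution that sends each team to its opponent, compatibility means that the two involutions commute. Equivalently, one of them maps the other matching to itself.

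\begin{theorem}
\label{thm:factorization}
For every $m\geq1$, the edges of $K_{4m}$ can be partitioned into a cyclic sequence of perfect matchings in which any two consecutive matchings are compatible. That is, $K_{4m}$ has a sequentially uniform one-factorization of type $(4,\dots,4)$.
\end{theorem}

\begin{proof}
The usual doubling construction reduces the problem to odd $m$. Indeed, let $F_1,\dots,F_{4m-1}$ be such a sequence on a set $X$. On $X\times\Z_2$, define $F_i^\epsilon(a,z)=(F_i(a),z+\epsilon)$ for $\epsilon\in\Z_2$, and $T(a,z)=(a,z+1)$. Then
\[
T,\ F_1^0,\ F_1^1,\ F_2^0,\ F_2^1,\ \dots,\ F_{4m-1}^0,\ F_{4m-1}^1
\]
is such a sequence for $K_{8m}$. A sequence for $m=3$, due to Dinitz, Dukes, and Stinson \cite{DinitzDuSt05}, is shown in Figure \ref{fig:twelve} and can be checked directly.

Assume now that $m$ is odd and $m\neq3$. Let the teams be $a_z,b_z,c_z,d_z$ for $z\in\Z_m$, and let $\pi$ be a permutation of $\Z_m$ to be chosen below. We use four kinds of matchings.
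\begin{itemize}
\item For $p\in\Z_m$, the matching $P_p$ consists of all edges $a_zc_{z+p}$ and $b_zd_{z+p}$.
\item For $q\in\Z_m$, the matching $Q_q$ consists of all edges $a_zd_{q-z}$ and $b_zc_{q-z}$.
\item For $f\in\Z_m\setminus\{0\}$, the matching $J_f$ consists of all edges $a_zb_{z+f}$ and $c_zd_{z+f}$.
\item For $u\in\Z_m$ and $v=\pi(u)$, the matching $I_u$ consists of $a_ub_u$, $c_vd_v$, and all edges $a_{u+z}a_{u-z}$, $b_{u+z}b_{u-z}$, $c_{v+z}c_{v-z}$, $d_{v+z}d_{v-z}$ with $z\neq0$.
\end{itemize}
Since $m$ is odd, these $4m-1$ matchings partition the edges.

The involution $P_p$ sends $a_zd_{q-z}$ to $c_{z+p}b_{q-z-p}$ and sends $a_zb_{z+f}$ to $c_{z+p}d_{z+p+f}$. The involution $Q_q$ sends $a_zb_{z+f}$ to $d_{q-z}c_{q-z-f}$. Hence $P_p$, $Q_q$, and $J_f$ are pairwise compatible for all $p,q,f$. Also, $P_{v-u}$ and $Q_{v+u}$ send the teams $a_{u+z},b_{u+z}$ to $c_{v+z},d_{v+z}$ and to $d_{v-z},c_{v-z}$, respectively. So both are compatible with $I_u$.

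Let $G$ be the bipartite graph on the $2m$ matchings $P_p$ and $Q_q$ in which each $I_u$ is an edge joining $P_{\pi(u)-u}$ to $Q_{\pi(u)+u}$. It has no parallel edges, since the two indices determine $u$. We choose $\pi$ so that every component of $G$ is a path, possibly a single vertex.

If $3\nmid m$, take $\pi(u)=2u$, which makes $G$ a perfect matching. Otherwise $m=3j$ with $j\geq3$. Choose $\ell\in\{j,j+1\}$ with $\ell\not\equiv1\pmod3$, and define $\pi$ as follows.
\[
\begin{array}{c|ccc}
 & \pi(u) & \pi(u)-u & \pi(u)+u\\ \hline
0\leq u\leq\ell-2 & 2u+2 & u+2 & 3u+2\\
u=\ell-1 & 0 & m+1-\ell & \ell-1\\
\ell\leq u\leq m-1 & 2u & u & 3u
\end{array}
\]
This is a permutation, being a cyclic shift of $\{0,\dots,\ell-1\}$ followed by doubling. Since $\ell<m+1-\ell<m$, the vertices $P_\ell$ and $P_{m+1-\ell}$ have degree $2$, and every other $P_p$ has degree at most $1$. In the last column, the values in the first row are distinct modulo $m$, and the values in the first two rows are not divisible by $3$. The third row contains only multiples of $3$, each at most twice because $m-\ell\leq2j$. So $G$ has maximum degree at most $2$.

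A cycle in $G$ would have to be a $4$-cycle through $P_\ell$ and $P_{m+1-\ell}$. The neighbors of $P_\ell$ are $Q_{3\ell-4}$ and $Q_{3\ell}$. The neighbor $Q_{\ell-1}$ of $P_{m+1-\ell}$ is neither of these, because $0<2\ell-3<m$ and $3\nmid\ell-1$. Hence $G$ has no cycle.

In both cases $G$ has $2m$ vertices and $m$ edges, so it consists of $m$ paths. Reading the vertices and edges along a path gives a sequence of matchings in which consecutive terms are compatible. As the two sides of $G$ have equal size, some path has an end of the form $P_p$ and some path has an end of the form $Q_q$. If $m>1$, these can be chosen to be different paths, since a path with ends of both kinds can be paired with any other path. We can therefore line up the $m$ sequences so that the first begins with some $P_p$ and the last ends with some $Q_q$. Placing the $m-1$ matchings $J_f$ in the gaps between them gives the required cyclic sequence.
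\end{proof}

\begin{figure}[ht]
\centering
\begin{tabular}{*{11}{c}}
01 & 02 & 03 & 04 & 05 & 08 & 06 & 07 & 09 & 0B & 0A \\
26 & 16 & 14 & 13 & 12 & 17 & 15 & 1A & 1B & 19 & 18 \\
34 & 39 & 29 & 28 & 38 & 2B & 2A & 25 & 23 & 24 & 27 \\
5B & 47 & 58 & 59 & 49 & 35 & 37 & 36 & 4A & 3A & 3B \\
79 & 5A & 67 & 6B & 6A & 46 & 48 & 4B & 56 & 57 & 45 \\
8A & 8B & AB & 7A & 7B & 9A & 9B & 89 & 78 & 68 & 69
\end{tabular}
\caption{A cyclic sequence of compatible matchings on the twelve teams $0,\dots,9$, A, B. Each column is a matching.}
\label{fig:twelve}
\end{figure}

\begin{theorem}
\label{thm:indices}
Let $n\geq4$ be even. A schedule with games-played difference index $1$ and rest difference index $1$ exists if and only if $4$ divides $n$. The same holds for mirrored schedules.
\end{theorem}

\begin{proof}
Suppose that both indices are $1$. In the second round, the teams from slot $1$ of the first round must play those from slot $2$. The teams from slot $3$ must then play those from slot $4$, and so on. Hence $k$ is even.

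Conversely, suppose that $4$ divides $n$, and use the matchings of Theorem \ref{thm:factorization} as rounds. The $4$-cycles that a round forms with the cyclically next round divide its games into pairs. Put the two games of each pair in adjacent slots. Every game after the first round then has rest difference $1$, and this remains true when the schedule is mirrored.
\end{proof}

Theorem \ref{thm:factorization} also applies to leagues in which each round is spread over several days. If every day has an even number of games, we can put the two games of each pair on the same day, and opponents are then always equally rested. Tuffaha, \c{C}avdaro\u{g}lu, and Atan \cite{TuffahaCaAt23} obtained this conclusion when $n$ is a power of $2$. It now holds for every multiple of $4$.

\section{Discussion}
\label{sec:discussion}

We have shown that for a large even number of teams, the conflict between the three measures cannot be confined to a small part of a steady schedule unless some rest differences are large. We close with three questions that our results leave open.

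The first is the best possible average rest difference of a steady schedule. We did not try to optimize the constant in Theorem \ref{thm:average}, and our proof gives nothing for tournaments of practical size. We also do not know whether the value $2-o(1)$ of the circle design can be improved by a constant, either for ordinary or for mirrored schedules.

The second concerns the games-played difference index. Lemma \ref{lem:key} relies on the fact that teams can enter the first $x$ slots from one side only, which is no longer true if a team may play twice in a round. It would be interesting to know whether optimal guaranteed rest time alone keeps the average rest difference bounded away from $1$ for large even $n$.

Finally, the schedules of Proposition \ref{prop:construction} need not remain steady when they are mirrored. Theorem \ref{thm:mirrored} shows that a steady mirrored schedule with rest difference index at most $D$ has $\Omega(n^2/D)$ uneven games. One could ask whether this order is attained for all $n$ and $D$ in the mirrored format as well.

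\end{document}
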